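# Robustness Forces Bottlenecks and Anchors: An Information Theoretic Converse for Word Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

InfoBERT trains language models to resist word substitution by compressing their features and tying them to anchored words. We prove that both kinds of structure are necessary. Our standing assumption is that, in every context, each word of a masked position's synonym class has conditional probability at least $\lambda$ within that class. The tokens may otherwise be arbitrarily dependent. Suppose a model resists simultaneous substitution of all tokens on all but a $\delta$ fraction of sentences. Let $D$ be the dual total correlation of the text given its synonym classes. Then (i) the robust part of the model's output carries at most $D+O_\lambda(\delta\log(e/\delta))$ nats beyond the classes; and (ii) the output is determined, up to error $\delta+\gamma$, by the classes and $(e^{D/\gamma}/\gamma)^{O_\lambda(1)}$ tokens. The coefficient of $D$ in (i) and the order $D/\gamma$ of the exponent in (ii) are optimal. We also prove versions free of $D$, stated in terms of rewriting by the text's own masked language model. No bound has a further dependence on the sentence length, the number of outputs or the architecture. Result (ii) holds for distributions on which the analogue of Friedgut's junta theorem is false.

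## 1 Introduction

Mutual information is a common language for describing learned representations. The information bottleneck (Tishby et al., 1999) asks for a feature that predicts the label and keeps little else about the input. Its variational form has been reported to help against adversarial examples (Alemi et al., 2017).

Language models face a particular adversary, who may replace every word by a nearby one. Against this adversary, Wang et al. (2021) propose InfoBERT. It penalizes the information in word-level features and aligns the sentence feature with selected anchored words. Their analysis bounds the gap between clean and adversarial information, with constants that grow with the sentence length. This leaves a basic question open: are bottlenecks and anchors one route to robustness among many, or must every robust model have them?

We show that every robust model has them, provided no context makes a synonym arbitrarily unlikely. The difficulty is the dependence between tokens. For independent tokens, one can bound average sensitivity and apply the theorem of Friedgut (1998). For dependent tokens that theorem fails, even under our assumption and with dual total correlation at most 4 (§4.2). We instead use worst-case robustness to build a surrogate model whose sensitivity is bounded at *every* sentence.

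Under this assumption, the paper makes three contributions. (i) We prove that robustness to small substitutions at all positions implies robustness to arbitrary within-class substitutions at a random constant fraction of positions, with no increase in error. (ii) We bound the information in the robust part of any model. (iii) We prove that every robust model has a bounded number of anchors. In general they move with the sentence. They can be fixed, given the synonym classes, when the dual total correlation is bounded or the text satisfies uniform log-Sobolev inequalities.

## 2 Related Work

**Robustness to Word Substitution** Certified defenses include (i) *interval bounds* (Jia et al., 2019; Huang et al., 2019); (ii) *smoothing* by random synonyms or ablation (Ye et al., 2020; Levine & Feizi, 2020); and (iii) *robust encodings*, which collapse clusters of words (Jones et al., 2020). These construct robust models, whereas our results constrain all of them. Chalasani et al. (2020) connect $\ell_\infty$ adversarial training to sparse attributions in one-layer networks. Ribeiro et al. (2018) explain a prediction by a few words that preserve it when the rest are perturbed, which is close to our notion of an anchor.

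**Junta Theorems** A junta is a function of few coordinates. On product spaces, junta approximation is known for functions of low average sensitivity (Friedgut, 1998), for $\ell_\infty$-Lipschitz functions (Austin, 2016; Benjamini et al., 2016), and for independent sets in graph powers (Dinur et al., 2008; Friedgut & Regev, 2018). These are the closest results, and the independent case of Theorem 3.5 belongs to that line. Beyond product measures, Koehler et al. (2024) prove influence inequalities for rapidly mixing Markov random fields of bounded degree. Theorem 3.5(a) needs neither mixing nor bounded degree, and Theorem 3.5(b) needs no degree bound.

Austin (2020) decomposes a measure of small dual total correlation into pieces that are close to products in normalized Hamming transport distance. That distance does not control functions of few coordinates. We therefore prove a pointwise domination statement in the same spirit (Lemma A.3).

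## 3 The Structure of Robust Models

We first fix the threat model, following Wang et al. (2021). The vocabulary $V$ is finite. Write $a\sim b$ if the embeddings of the words $a$ and $b$ are within distance $\epsilon$; any reflexive symmetric relation would do. Its connected components are the *synonym classes*. Two words in one class may be many substitutions apart.

The sentence $X=[X_1;\dots;X_n]$ has law $p$, and $C=[C_1;\dots;C_n]$ lists the classes of its words. All logarithms are natural.

**Definition 3.1** (Robust Part of a Model). A model is any map $F$ from $V^n$ to a set of outputs. It is *robust at* $x$ if $F(x')=F(x)$ whenever $x_i'\sim x_i$ for all $i$. Let $\delta$ be the probability that $F$ is not robust at $X$. The *robust part* $Z$ equals $F(X)$ if $F$ is robust at $X$, and equals a new symbol $\bot$ otherwise.

As in the certification literature, all such substitutions count as attacks. The outputs may be labels or quantized sentence features.

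**Definition 3.2** ($\lambda$-substitutable Text). For $0<\lambda\le1/2$, the law $p$ is *$\lambda$-substitutable* if
$$\Pr[X_i=a\mid X_{-i},C_i]\ge\lambda$$
almost surely, for every position $i$ and every word $a\in C_i$.

**All results of this section assume that $p$ is $\lambda$-substitutable.** The condition concerns one masked position at a time and allows correlations of any range. Our starting point is that it already lets us compare attacks on the whole sentence.

**Theorem 3.1** (Robustness Transfer). *Let $S$ contain each position independently with probability $\lambda$, independently of $X$. With probability at least $1-\delta$, no replacement of the words $X_S$ by arbitrary words of their classes changes $F(X)$. Consequently, an adversary who makes such replacements at $k$ positions of its choice succeeds with probability at most $\delta\lambda^{-k}$.*

The proof exchanges one attack for the other, a position at a time. Attacks on different positions commute. Each exchange can therefore be analyzed with all other tokens fixed, and independence is never needed.

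### 3.1 Information Bottleneck as a Consequence

Every function of $C$ is perfectly robust, so we measure information beyond $C$. A *context variable* is any finite random variable $\Theta$, jointly distributed with $X$, that determines $C$. The basic choice is $\Theta=C$, which is constant if the vocabulary is connected. The dual total correlation (Han, 1978) is
$$D(\Theta)=H(X\mid\Theta)-\sum_{i=1}^n H(X_i\mid X_{-i},\Theta)\ \ge 0.$$
This is the log loss of the best left-to-right model minus that of the best masked model, both given $\Theta$. It vanishes for a hidden Markov model when $\Theta$ consists of $C$ and the hidden states.

We also use the *rewriting process* $X^{(t)}$. It starts from $X^{(0)}=X$, and each position is redrawn at rate 1 from its law given $X_{-i}$ and $C_i$. This process depends on $p$ but not on the model. Put $\psi(\delta)=\delta\log(e/\delta)$.

**Theorem 3.2** (Robustness Forces a Bottleneck).

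*(a) For every context variable $\Theta$,*
$$I(X;Z\mid\Theta)\le D(\Theta)+\frac{\delta}{\lambda}\log\frac1\lambda+\psi(\delta).$$

*(b) For every $L\ge0$,*
$$I(X;Z\mid X^{(L)})\le 2\,\psi(\delta)\,e^{2L/\lambda^3}.$$

Part (a) says that robust information must be paid for by redundancy in the text. Part (b) has no dependence parameter. After each word has been redrawn $L$ times on average, a robust feature is still known up to a bounded number of nats, however many values it takes.

### 3.2 Anchored Features

InfoBERT selects anchors from a ranking of gradient norms. We obtain a ranking from a smoothed version of the model. Let $s=4/\lambda^3$.

**Lemma 3.3** (Saliency Scores). *There are sub-probability vectors $f(x)=(f_z(x))_z$ over the outputs and scores $w_i(x)\in[0,1]$ with the following properties.*

1. $\mathbb E f_{F(X)}(X)\ge1-\delta$.
2. *If $x,x'$ differ only at position $i$, within a class, then $w_i(x)=w_i(x')$ and*
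$$\|f(x)-f(x')\|_\infty\le w_i(x),\qquad \|f(x)-f(x')\|_2\le\sqrt2\,w_i(x).$$
3. $\sum_i w_i(x)\le s$ *for every $x$ in the support of $p$.*

Our anchors are the positions with the highest scores. For an integer $K\ge1$, let $J(x)=\{i:w_i(x)>s/K\}$, so that $|J(x)|<K$. *Anchored rewriting* $\widetilde X^{(t)}$ is the rewriting process in which an update is skipped if its position is an anchor of the current sentence.

**Theorem 3.4** (Moving Anchors). *For every $L\ge 0$, the sentence $\widetilde X^{(L)}$ has law $p$, and*
$$\Pr\big[F(\widetilde X^{(L)})\ne F(X)\big]\le2\delta+s\sqrt{2L/K}.$$

Protecting a bounded number of words at each moment thus preserves the prediction while the rest of the sentence is rewritten. Our main theorem shows when a fixed set of words determines the prediction.

**Theorem 3.5** (Fixed Anchors). *Let $\Theta$ be a context variable and $0<\gamma\le1/2$. There are sets $J(\Theta)$ of at most $K$ positions and a map $G$ such that*
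$$\Pr\big[G(\Theta,X_{J(\Theta)})\ne F(X)\big]\le\delta+\gamma,$$
*where $K$ may be chosen as follows.*

*(a) In all cases, $K=\big(e^{D(\Theta)/\gamma}/\gamma\big)^{B}$, with $B$ depending only on $\lambda$.*

*(b) Suppose every conditional law of $X$ given $\Theta$ and a possibly empty set of tokens satisfies the log-Sobolev inequality*
$$\operatorname{Ent}(\varphi^2)\le\Lambda\sum_i\mathbb E\operatorname{Var}(\varphi\mid X_{-i})\quad\text{for all }\varphi.$$
*Then $K=\gamma^{-B'}$, with $B'$ depending only on $\lambda$ and $\Lambda$.*

Here $\operatorname{Ent}(v)=\mathbb E v\log v-\mathbb Ev\log\mathbb Ev$. For a connected vocabulary and constant $\Theta$, the map $G$ is an ordinary junta. Part (a) allows global dependence. Part (b) allows weak local dependence, such as that given by Dobrushin-type conditions (Marton, 2019), where $D(\Theta)$ may be linear in $n$.

To prove (a), we dominate most of the text distribution by a few product distributions. Under each of them, $f$ is close to a junta. Two of these distributions can either be told apart from a few tokens, or have close marginals at all but a few positions. In the second case, property 3 of Lemma 3.3 makes their juntas nearly agree. Full proofs are in Appendix A.

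## 4 Examples

We test the bounds and their hypotheses on explicit distributions. In all examples the vocabulary is connected and $\Theta$ is constant.

### 4.1 Tightness of the Bounds

**Setup** Let $V=\{0,1,2,3\}$, with $a\sim b$ when $|a-b|\le1$. A *low* block consists of $b$ independent tokens with law $(0.97,0.01,0.01,0.01)$. A *high* block uses the reversed law. A latent variable $U$ chooses the types of the blocks, which are independent given $U$.

Such a text is $0.01$-substitutable, and its dual total correlation is at most
$$H(X)-\sum_iH(X_i\mid U)=I(X;U)\le H(U).$$
Read a block as high if more than half of its tokens are at least 2. This reading is correct and robust whenever more than half of the tokens take their most likely value. By Hoeffding's inequality, it fails with probability at most $e^{-0.4b}$.

**The Bottleneck** Let $k$ blocks have independent uniform types, and let $F$ output all readings. The dual total correlation is at most $k\log2$. As $b\to\infty$, we have $\delta\to0$ and $I(X;Z)\to k\log2$. Hence the coefficient of $D(\Theta)$ in Theorem 3.2(a) cannot be reduced.

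**The Number of Anchors** Fix $D\ge2$ and $\gamma\le1/8$, and take $N=\lfloor e^{(D-\log2)/(4\gamma)}\rfloor$ blocks. With probability $1-4\gamma$, all are low. Otherwise one uniformly chosen block is high. Then $H(U)\le D$. Let $F$ report whether some block reads high, and choose $b$ with $Ne^{-0.4b}<\gamma/2$.

A set of at most $N/2$ tokens misses at least half of the blocks. Its law is the same when all blocks are low as when a missed block is high. Both events have probability at least $2\gamma$. Every function of these tokens therefore disagrees with $F$ with probability greater than $3\gamma/2>\delta+\gamma$. So more than $N/2\ge e^{D/(10\gamma)}$ anchors are needed.

### 4.2 Analysis of the Hypotheses

**Substitutability** On the same vocabulary, let the tokens be independent and uniform on $\{0,3\}$. The bits $\mathbb 1[X_i\ge2]$ form a perfectly robust feature with entropy $n\log2$. Their parity is robust and far from every function of fewer than $n$ tokens. The assumption therefore cannot simply be dropped.

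**Worst-Case Robustness** Low average sensitivity cannot replace robustness in Theorem 3.5(a). Let $n$ be odd and
$$p(x)=2^{-n}\Big(\sum_ix_i\Big)^2\Big/n\qquad\text{on }\{-1,1\}^n.$$
Put $r=\sum_{j\ne i}x_j$, and let $u$ be its law under uniform sampling. Under $p$, the even integer $r$ has law $u(r)(r^2+1)/n$, and the masked probabilities are $(r\pm1)^2/(2r^2+2)\ge1/10$. Bounding relative entropy by $\chi^2$, the dual total correlation is at most
$$\sum_i\big(\log2-H(X_i\mid X_{-i})\big)\le n\,\mathbb E_p\Big(\frac{2r}{r^2+1}\Big)^2\le4.$$

For the majority function, the expected number of pivotal tokens is $u(0)=O(n^{-1/2})$. Now let $g$ be a $\pm1$-valued function of $K$ tokens. Let $\Sigma$ be the sum of all tokens and $\Sigma'$ the sum of those that $g$ does not read. Under uniform sampling, $\mathbb E[g\,\Sigma'|\Sigma'|]=0$. The correlation of $g$ with majority under $p$ is therefore
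$$\frac1n\mathbb E\big[g\,\Sigma|\Sigma|\big]\le\frac1n\mathbb E\big[|\Sigma-\Sigma'|\,(|\Sigma|+|\Sigma'|)\big]\le2\sqrt{K/n},$$
where the expectations are uniform. Majority thus has vanishing average sensitivity, yet no function of $o(n)$ tokens approximates it.

## 5 Conclusion

For substitutable text, robustness to word substitution implies both an information bottleneck and anchored words, whatever the architecture or training method. Dual total correlation controls the size of the bottleneck and the number of fixed anchors, and we have matched both dependences by examples. The results are structural. The parameter $\lambda$ is a worst-case quantity that may be very small for real text, and we do not claim that the anchors can be found efficiently.

## A Appendix: Proofs

All constructions are made separately for each value of $C$. Except in the averaging at the end of §A.5, we fix such a value and write $p$ and $\delta$ for the conditional law and the conditional failure probability. The bounds in §A.1–A.4 are concave in $\delta$, so they survive averaging over $C$.

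By Definition 3.2, $p$ has full support on a product $\Omega=\prod_i\Omega_i$ of connected classes, with $|\Omega_i|\le1/\lambda$. An *$i$-line* is obtained by fixing all tokens except the $i$-th.

For $A\subseteq\Omega$, let $\mathsf N_iA$ be the set reached from $A$ by replacing token $i$ with a neighbor, possibly itself. Let $\mathsf M_iA$ be the union of the $i$-lines that meet $A$. Operators at different positions commute. Write $\mathsf N_S,\mathsf M_S$ for their compositions over $i\in S$, and $\mathsf N=\mathsf N_{[n]}$.

Let $A_z$ be the set of robust sentences with output $z$. The sets $\mathsf NA_z\subseteq\{F=z\}$ are disjoint. Finally, the Dirichlet form of the rewriting process is
$$\mathcal E(\varphi,\varphi')=\sum_i\mathbb E\operatorname{Cov}(\varphi,\varphi'\mid X_{-i}).$$

### A.1 Proof of Theorem 3.1

We begin with a comparison lemma. Replacing one site at a time is a familiar device in percolation (McDiarmid, 1980).

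**Lemma A.1.** *If $S$ contains each position independently with probability $\lambda$, then $\mathbb E\,p(\mathsf M_SA)\le p(\mathsf NA)$ for every $A\subseteq\Omega$.*

*Proof.* For every $A'\subseteq\Omega$,
$$(1-\lambda)p(A')+\lambda p(\mathsf M_iA')\le p(\mathsf N_iA').\tag{1}$$
To see this, condition on an $i$-line. If $A'$ misses or contains the line, the two sides agree. Otherwise connectedness gives a point of $\mathsf N_iA'\setminus A'$ on the line. That point has conditional probability at least $\lambda$, while the left side exceeds the conditional probability of $A'$ by at most $\lambda$.

Put $a_i=\mathbb E\,p(\mathsf N_{[i]}\mathsf M_{S\setminus[i]}A)$. Condition on $S\setminus[i]$ and apply (1) to $A'=\mathsf N_{[i-1]}\mathsf M_{S\setminus[i]}A$. Commutativity gives $a_{i-1}\le a_i$, so $a_0\le a_n$. ∎

*Proof of Theorem 3.1.* Apply the lemma to $A=\{F\ne z\}$ and subtract $p(A)$ from both sides. This gives
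$$\Pr[F(X)=z,\ \text{some replacement on }S\text{ changes }F]\le\Pr[F(X)=z,\ F\text{ is not robust at }X].$$
Summing over $z$ proves the first claim. If an attack on $k$ positions succeeds at $x$, then $S$ contains those positions with probability $\lambda^k$. This proves the second. ∎

### A.2 Proof of Theorem 3.2

Since $Z$ is a function of $X$, both mutual informations are conditional entropies of $Z$.

*Proof of (a).* For $S\subseteq[n]$, let $Z_S(x)=z$ if $x\in\mathsf N_SA_z$, and $Z_S(x)=\bot$ if there is no such $z$. Put $U_S=\{Z_S\ne\bot\}$.

Suppose $Z_S$ is not constant on some $i$-line. Then neither is $Z_{S\setminus i}$. The line therefore contains neighbors $x,x'$ with $Z_{S\setminus i}(x)=z\ne\bot$ and $Z_{S\setminus i}(x')\ne z$. We have $x'\in\mathsf N_{S\cup i}A_z$, so $F(x')=z$ and hence $Z_{S\setminus i}(x')=\bot$. Thus the line meets $U_{S\cup i}\setminus U_{S\setminus i}$.

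Each line has at most $1/\lambda$ points, each of conditional probability at least $\lambda$. It follows that
$$H(Z_S\mid X_{-i})\le\frac{\log(1/\lambda)}{\lambda}\big(p(U_{S\cup i})-p(U_{S\setminus i})\big).$$
Let $S$ contain each position independently with probability $t$. By Russo's formula,
$$\mathbb E\sum_i\big(p(U_{S\cup i})-p(U_{S\setminus i})\big)=\frac{d}{dt}\,\mathbb E\,p(U_S).$$
The integral over $[0,1]$ is $p(U_{[n]})-p(U_\emptyset)\le\delta$. Hence some $S$ satisfies
$$\sum_iH(Z_S\mid X_{-i})\le\frac\delta\lambda\log\frac1\lambda.\tag{2}$$

The chain rule gives $H(X\mid Z_S,\Theta)\ge\sum_iH(X_i\mid X_{-i},Z_S,\Theta)$. As $Z_S$ is a function of $X$, this rearranges to
$$H(Z_S\mid\Theta)\le D(\Theta)+\sum_iH(Z_S\mid X_{-i},\Theta).$$
The last sum is bounded by (2). Finally, $Z$ is determined by $Z_S$ and the indicator of robustness, whose entropy is at most $\psi(\delta)$. ∎

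For (b), we compare a moment with an entropy, as in Nash (1958). The gradient estimate follows the entropic proof of Chang's inequality (Impagliazzo et al., 2014).

*Proof of (b).* If $\delta=0$, then $F$ is constant on $\Omega$, so assume $\delta>0$. For each nonempty $A_z$, put
$$u_z(x)=\Pr_S[x\in\mathsf M_SA_z]>0,\qquad\varphi_z=\log(1/u_z),$$
where $S$ has rate $\lambda$. Put also $u_\bot=\delta$. By Lemma A.1, $\mathbb E\sum_zu_z(X)\le1+\delta$, with $\bot$ included in the sum. Define
$$h(t)=H(Z\mid X^{(t)}),\qquad\Phi(t)=\mathbb E\big[\mathbb 1[Z\ne\bot]\,\varphi_Z(X^{(t)})\big].$$
Both vanish at $t=0$. Use the normalized vector $(u_z(X^{(t)}))_z$ to predict $Z$. The inequalities of Gibbs and Jensen give
$$h(t)\le\Phi(t)+\delta\log(1/\delta)+\log(1+\delta)\le\Phi(t)+\psi(\delta).\tag{3}$$

Let $m_z(x)=\Pr[Z=z\mid X^{(t)}=x]$, which is positive for $t>0$. By reversibility, $m_z$ evolves under the rewriting semigroup, so
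$$\Phi'=-\sum_{z\ne\bot}\mathcal E(m_z,\varphi_z),\qquad h'=\sum_z\mathcal E(m_z,\log m_z).$$
The form $\mathcal E$ is a sum over unordered pairs $\{x,y\}$ that differ at one position $i$, with weights $p(y)p(x_i\mid y_{-i})$.

Fix $z\neq\bot$ and drop it from the notation. Order each pair so that $r=u(x)/u(y)\ge1$. Before weighting, its contribution to $\Phi'$ is
$$(m(x)-m(y))\log r\le\tfrac12(m(x)-m(y))\log\frac{m(x)}{m(y)}+m(y)(r^2-1)\log r.\tag{4}$$
Indeed, both terms on the right are nonnegative. The first suffices if $m(x)\ge r^2m(y)$, and the second suffices otherwise.

To bound the second term, let $E$ be the event $\{y\in\mathsf M_SA_z\}$ and let $\pi_i=\Pr[i\in S\mid E]$. Then
$$u(x)\le\Pr[E\mid i\in S]=u(y)\pi_i/\lambda.$$
Thus $r\le\pi_i/\lambda\le1/\lambda$, and
$$(r^2-1)\log r\le(r+1)(r-1)^2\le2(\pi_i-\lambda)^2/\lambda^3.$$
The law of $S$ given $E$ has relative entropy $\varphi(y)$ from the product law of $S$. Superadditivity and Pinsker's inequality give $2\sum_i(\pi_i-\lambda)^2\le\varphi(y)$.

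For fixed $y$ and $i$, the weights sum to at most $p(y)$. Summing (4) therefore yields $\Phi'\le h'/2+\Phi/\lambda^3$. Integrate and use (3):
$$\Phi(t)\le\psi(\delta)+\frac2{\lambda^3}\int_0^t\Phi.$$
By Grönwall's inequality, $\Phi(L)\le\psi(\delta)e^{2L/\lambda^3}$. One more use of (3) finishes the proof. ∎

### A.3 Proof of Lemma 3.3

*Proof.* Put $\theta=\lambda/2$ and $\kappa=\lambda^2/2$. Let $\Gamma=\bigotimes_i\Gamma_i$ be the channel that replaces each token, with probability $\theta$, by a uniform word of its class. Then $\Gamma_i(a,a')\ge\kappa$ for all $a,a'\in\Omega_i$.

Given $x$, draw $Y\sim\Gamma(x,\cdot)$. Independently draw $t$ uniformly from $[0,\theta]$, and replace each token of $Y$ by a mask $*$ with probability $t$. Call the resulting pattern $\rho$. Set $\phi(\rho)=z$ if $F=z$ on every completion of $\rho$ in $\Omega$, and $\phi(\rho)=\bot$ if there is no such $z$. Define
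$$f_z(x)=\Pr[\phi(\rho)=z]\qquad(z\ne\bot).$$
Given $t$, positions are replaced or masked independently with probability at most $2\theta=\lambda$. Theorem 3.1 therefore gives property 1.

Call $i$ *pivotal* if $\phi(\rho_{-i},*)=\bot$ but $\phi(\rho_{-i},a)\ne\bot$ for some $a\in\Omega_i$. Let $w_i(x)$ be the probability of this event. It depends only on $x_{-i}$. If $i$ is not pivotal, then $\phi(\rho_{-i},\cdot)$ is constant on $\Omega_i\cup\{*\}$. Using the same $\rho_{-i}$ for $x$ and $x'$ gives property 2.

For fixed $x$ and $t$,
$$\frac d{dt}\Pr[\phi(\rho)=\bot]=\sum_i\Pr\big[\phi(\rho_{-i},*)=\bot,\ \phi(\rho_{-i},Y_i)\ne\bot\big]\ge\kappa\sum_i\Pr[i\text{ is pivotal}],$$
because $Y_i$ is independent of $\rho_{-i}$ and takes each value with probability at least $\kappa$. Integrating over $[0,\theta]$ gives $\kappa\theta\sum_iw_i(x)\le1$. This is property 3. ∎

We record two consequences. First, conditioning on $Y$ shows that
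$$w_i=\Gamma b_i\quad\text{for some }b_i:\Omega\to[0,1].\tag{5}$$
Second, by property 2, under *any* law on $\Omega$,
$$\sum_z\operatorname{Var}(f_z\mid X_{-i})\le w_i(X)^2.\tag{6}$$

### A.4 Proof of Theorem 3.4

*Proof.* Whether $i\in J(x)$ depends only on $x_{-i}$. Anchored rewriting is therefore reversible with respect to $p$, with Dirichlet form
$$\widetilde{\mathcal E}(\varphi,\varphi)=\sum_i\mathbb E\big[\mathbb 1[i\notin J(X)]\operatorname{Var}(\varphi\mid X_{-i})\big].$$
By (6), $\sum_z\widetilde{\mathcal E}(f_z,f_z)\le s^2/K$. The spectral theorem and $1-e^{-a}\le a$ give
$$\mathbb E\|f(\widetilde X^{(L)})-f(X)\|_2^2\le2Ls^2/K.$$
Since $f(y)$ is a sub-probability vector, all $x,y$ satisfy
$$\mathbb 1[F(x)\ne F(y)]\le\big(1-f_{F(x)}(x)\big)+\big(1-f_{F(y)}(y)\big)+\|f(x)-f(y)\|_\infty.$$
Take $x=X$ and $y=\widetilde X^{(L)}$. Property 1 and the Cauchy–Schwarz inequality give the claim. ∎

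### A.5 Proof of Theorem 3.5

We need three lemmas. The first supplies the hypercontractive step of Friedgut's argument.

**Lemma A.2.** *Let $w=\Gamma b$ with $b:\Omega\to[0,1]$. Then $\mathbb E_\mu w^2\le(\mathbb E_\mu w)^{1+c}$ in each of two cases:*

*(i) $\mu$ is any product law, and $c=c(\lambda)>0$;*

*(ii) $\mu$ satisfies the log-Sobolev inequality with constant $\Lambda$, and $c=c(\lambda,\Lambda)>0$.*

*Proof.* (i) We use the following standard theorem (Diaconis & Saloff-Coste, 1996; Wolff, 2007). For each $\kappa\in(0,1)$ there is $q\in(1,2)$ with this property. If $\nu$ is a finite product law whose marginals have all atoms at least $\kappa$, and $\Pi=\bigotimes_i((1-\kappa)\mathrm{Id}+\kappa\mathbb E_{\nu_i})$, then $\|\Pi b\|_{L^2(\nu)}\le\|b\|_{L^q(\nu)}$.

Take $\nu=\mu\Gamma$. The kernel $\Gamma_i'(a,\cdot)=(\Gamma_i(a,\cdot)-\kappa\nu_i)/(1-\kappa)$ is stochastic and sends $\mu_i$ to $\nu_i$. Moreover, $\Gamma=\Gamma'\Pi$. Hence
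$$\mathbb E_\mu w^2\le\mathbb E_\nu(\Pi b)^2\le(\mathbb E_\nu b)^{2/q}=(\mathbb E_\mu w)^{2/q}.$$

(ii) We may assume $b\not\equiv0$, so that $w>0$. Fix $x$ and put $\sigma(y)=\Gamma(x,y)b(y)/w(x)$. Its relative entropy from $\Gamma(x,\cdot)$ is at most $\log(1/w(x))$. If $x'$ differs from $x$ only at $i$, then
$$\Big|\frac{w(x')}{w(x)}-1\Big|=\Big|\mathbb E_\sigma\frac{\Gamma_i(x_i',Y_i)}{\Gamma_i(x_i,Y_i)}-1\Big|\le\frac{\mathrm{TV}(\sigma_i,\Gamma_i(x_i,\cdot))}{\kappa}.$$
By Pinsker's inequality and superadditivity, the squares of these total variation distances sum to at most $\frac12\log(1/w(x))$. The Dirichlet form of $w$ under $\mu$ is thus at most $\mathbb E_\mu[w^2\log(1/w)]/(4\kappa^2)$.

Write $a=\mathbb E_\mu w$, $v=\mathbb E_\mu w^2$ and $R=2+\Lambda/(4\kappa^2)$. The log-Sobolev inequality, followed by Jensen's inequality under the law $w^2\mu/v$, gives
$$v\log\frac1v\le R\,\mathbb E_\mu\Big[w^2\log\frac1w\Big]\le R\,v\log\frac av.$$
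Therefore $v\le a^{R/(R-1)}$. ∎

**Lemma A.3** (Domination by Product Laws). *Let $\mu$ be any law on $\Omega$, with dual total correlation $D$. Let $\ell\ge2$ and $m=\lceil2\ell e^\ell\rceil$. There are product laws $Q_1,\dots,Q_m$ such that*
$$\mu(x)\le e^{2\ell}\max_jQ_j(x)$$
*outside a set of $\mu$-measure at most $10D/(\ell-1)+3e^{-\ell}$.*

*Proof.* The case $n=1$ is trivial, so let $n\ge2$ and $X\sim\mu$. Let $h_k$ be the average entropy of one token given $k-1$ random other tokens. Then $h_k$ is nonincreasing and $D=\sum_k(h_k-h_n)$.

For $S\subseteq[n]$, put
$$\mathrm{TC}(S)=\sum_{i\notin S}H(X_i\mid X_S)-H(X_{S^c}\mid X_S).$$
If $S$ is uniform of size $k$, with $n/2-1\le k<n$, then
$$\mathbb E\,\mathrm{TC}(S)=\sum_{j>k}(h_{k+1}-h_j)\le(n-k-1)(h_{k+1}-h_n)\le(k+1)(h_{k+1}-h_n)\le D.$$
So some $S$ of size $\lfloor n/2\rfloor$ has $\mathrm{TC}(S)+\mathrm{TC}(S^c)\le2D$. Write $U=X_S$ and $W=X_{S^c}$. The chain rule also gives
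$$I(U;W)=H(X)-H(U\mid W)-H(W\mid U)\le D.$$

Given $X$, independently draw $U'$ from the law of $U$ given $W$, and $W'$ from the law of $W$ given $U$. Put $\xi=(U',W')$, and let $P$ be the law of $(X,\xi)$. Let $\pi$ be the product of the laws of $U$ and $W$. Let $Q_\xi$ be the product law with marginals
$$\Pr[X_i=\cdot\mid W=W']\ \ (i\in S),\qquad\Pr[X_i=\cdot\mid U=U']\ \ (i\notin S).$$
Both $(U',W)$ and $(U,W')$ are distributed as $(U,W)$. Bayes' rule therefore gives
$$\mathrm{KL}\big(P\,\|\,\pi(\xi)Q_\xi(x)\big)=I(U;W)+\mathrm{TC}(S)+\mathrm{TC}(S^c)\le3D,$$
$$\mathrm{KL}\big(P\,\|\,\pi(\xi)\mu(x)\big)=2I(U;W)\le2D.$$

For any law $P'$, we have $P\{P>e^\ell P'\}\le\mathrm{KL}(P\|P')/(\ell-1)$. This follows by summing the nonnegative terms $P\log(P/P')-P+P'$.

Call a pair $(x,\xi)$ in the support of $P$ *good* if
$$P(x,\xi)\le e^\ell\pi(\xi)Q_\xi(x)\qquad\text{and}\qquad e^{-\ell}\pi(\xi)\le P(\xi\mid x)\le e^\ell\pi(\xi).$$
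The lower bound fails with probability at most $e^{-\ell}$. So a pair is bad with probability at most $\eta=5D/(\ell-1)+e^{-\ell}$. Every good pair satisfies $\mu(x)\le e^{2\ell}Q_\xi(x)$.

Outside a set of $\mu$-measure $2\eta$, a sentence $x$ has $P(\text{good}\mid x)\ge1/2$. The indices $\xi$ that are good for such an $x$ have $\pi$-measure at least $e^{-\ell}/2$. Then $m$ independent samples from $\pi$ miss them with probability at most $e^{-\ell}$. Some choice of samples thus leaves measure at most $2\eta+e^{-\ell}$ uncovered. ∎

**Lemma A.4.** *Let $\mu,D,\ell$ be as in Lemma A.3 and $0<\gamma\le1/2$. There are a set $J$ of size $(e^\ell/\gamma)^{O_\lambda(1)}$ and sub-probability vectors $g(x_J)$ such that*
$$\mathbb E_\mu\|f-g\|_\infty\le\frac{10D}{\ell-1}+3e^{-\ell}+\frac\gamma2.$$

*Proof.* Take $Q_1,\dots,Q_m$ from Lemma A.3 and $c$ from Lemma A.2(i). Set
$$\beta=\frac{\gamma}{4me^{2\ell}},\qquad\tau=\Big(\frac{\beta\gamma^2}{128s}\Big)^{1/c},\qquad\alpha=\frac\gamma{8s},\qquad k=\Big\lceil\frac2{\alpha^2}\log\frac{2m}\beta\Big\rceil.$$
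Build $J$ in two steps.

- For each $j$, include all $i$ with $\mathbb E_{Q_j}w_i\ge\tau$.
- For each pair $j,j'$, consider the positions where the marginals of $Q_j$ and $Q_{j'}$ are more than $\alpha$ apart in total variation. If there are at most $k$, include all of them and call the pair *close*. Otherwise include $k$ of them and call the pair *far*.

Then $|J|\le ms/\tau+m^2k$, which has the stated size.

Let $g_j(x_J)$ be the average of $f(x_J,\cdot)$ when the remaining tokens are drawn from their marginals under $Q_j$. By the Efron–Stein inequality, (5), (6) and Lemma A.2(i),
$$\mathbb E_{Q_j}\|f-g_j\|_2^2\le\sum_{i\notin J}\mathbb E_{Q_j}w_i^2\le s\tau^c.$$
Hence
$$Q_j\{\|f-g_j\|_\infty>\gamma/8\}\le\beta/2.\tag{7}$$

Suppose $j,j'$ are close, and fix $x_J$. Interpolate each marginal outside $J$ linearly from $Q_j$ to $Q_{j'}$ over a unit interval. By property 2, the derivative of $\mathbb Ef_z$ along this path is at most $\alpha\,\mathbb E\sum_iw_i$ in absolute value. Property 3 holds at every point of $\Omega$, so this is at most $\alpha s$. Therefore
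$$\|g_j(x_J)-g_{j'}(x_J)\|_\infty\le\gamma/8.\tag{8}$$

Suppose instead that $j,j'$ are far. Two laws at total variation distance greater than $\alpha$ have Bhattacharyya coefficient at most $\sqrt{1-\alpha^2}$. So
$$Q_j\{Q_{j'}(x_J)\ge Q_j(x_J)\}\le\sum_{x_J}\sqrt{Q_j(x_J)Q_{j'}(x_J)}\le e^{-k\alpha^2/2}\le\frac\beta{2m}.\tag{9}$$

Let $j^*(x_J)$ maximize $Q_j(x_J)$, and set $g=g_{j^*}$. By (7)–(9), the event $\{\|f-g\|_\infty>\gamma/4\}$ has probability at most $\beta$ under every $Q_j$. Outside the exceptional set of Lemma A.3, its $\mu$-measure is therefore at most $e^{2\ell}m\beta=\gamma/4$. Since $\|f-g\|_\infty\le1$, the lemma follows. ∎

*Proof of Theorem 3.5.* It suffices to construct sets $J(\Theta)$ and sub-probability vectors $g(\Theta,X_{J(\Theta)})$ with $\mathbb E\|f-g\|_\infty\le\gamma$. Indeed, predicting $z$ with probability $g_z$ then recovers $F(X)$ with probability at least
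$$\mathbb Ef_{F(X)}(X)-\gamma\ge1-\delta-\gamma.$$
The best deterministic prediction from $(\Theta,X_{J(\Theta)})$ does at least as well.

(a) Put $\ell=1+40D(\Theta)/\gamma+\log(12/\gamma)$. Each conditional law of $X$ given $\Theta$ is supported on a single product $\Omega$, because $\Theta$ determines $C$. Apply Lemma A.4 to each of these laws, with this same $\ell$. The lemma does not require them to be substitutable. Their dual total correlations average to $D(\Theta)$, so the average error is at most $\gamma/4+\gamma/4+\gamma/2$. The sets have size $(e^{D(\Theta)/\gamma}/\gamma)^{O_\lambda(1)}$.

(b) Let $\mu$ be a conditional law of $X$ given $\Theta$, and take $c$ from Lemma A.2(ii). We may assume $\Lambda\ge1$. Put
$$\tau=\Big(\frac{2\gamma^2}{\Lambda s}\Big)^{1/c},\qquad J=\{i:\mathbb E_\mu w_i\ge\tau\},\qquad g=\mathbb E_\mu[f\mid X_J].$$
The log-Sobolev inequality given $X_J$ implies the Poincaré inequality with constant $\Lambda/2$. By (5), (6) and Lemma A.2(ii),
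$$\mathbb E_\mu\|f-g\|_2^2\le\frac\Lambda2\sum_{i\notin J}\mathbb E_\mu w_i^2\le\frac\Lambda2s\tau^c=\gamma^2.$$
Thus $\mathbb E_\mu\|f-g\|_\infty\le\gamma$, and $|J|\le s/\tau\le\gamma^{-B'}$ for some $B'=B'(\lambda,\Lambda)$. ∎
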